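# WORST-CASE LENGTH OF VERTICES AND NUMBER OF SIMPLICES IN THE BAN–TUY BISECTION METHOD

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

We study the worst-case cost of a finite method for the problem

$$\text{Minimize } f(x),\ \text{ subject to } x\in D\setminus G, \tag{P}$$

where $f$ is concave, $D\subset R^n$ is cut out of a simplex by $m$ linear inequalities (*rows*), and $G=\{x: g(x)<0\}$ with $g$ convex. Tuy [10], extending a procedure of Ban [1] (see also [7, Chapter VII]), solves (P) by partitioning $D$ into simplices. The rows are treated in their given order. A simplex with vertices $u,w$ on opposite sides of the current hyperplane $h=0$ is bisected at the point whose homogeneous coordinates are

$$h(w)\,u-h(u)\,w. \tag{1}$$

The choice of the edge $[u,w]$ is left free. An execution with particular choices will be called a *run*.

The proof of Proposition 4 in [10] bounds the number of simplices by $2^{mn}$. Nast [8] later determined the number of simplices arising from a single cut and derived iteration bounds for related algorithms. As for the length of the numbers, formula (1) can roughly double it with each row, which gives an upper bound of order $2^m$ times the length of the data. One might expect this bound to be far too large. The vertices of $D$ have polynomial length, and (1) is a step of Gaussian elimination, where cancelling common factors keeps all lengths polynomial (Edmonds [3]). Exponentially long numbers are known in integer elimination [4] and in realizations of order types [5], but we know of no earlier lower bound on lengths for the bisection method.

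We shall show that no rule for choosing edges can improve either bound by much. More precisely, there are instances with rational coefficients of $O(mn\log n)$ bits having the following properties.

**(A)** In each fixed dimension $n\ge2$, every run produces a vertex with a coordinate of $2^{\Omega(m)}$ bits in lowest terms. For large $n$ the number of bits is at least $c_n\beta_n^{\,m}$, where $c_n>0$ and
$$\beta_n=2-O\big((\log n)^4/n\big).$$

**(B)** For all $n\ge3$ and $m\ge1$, every run produces at least $(2^n/4n)^{m-1}$ simplices. No run on any instance produces more than $(2^n/\sqrt n)^m$.

For $n\ge3$ our polytopes are simple and have only $O(mn\log n)$ vertices, and for large $n$ the same polytope serves for (A) and (B). Both lower bounds also hold for the branch-and-bound algorithm of [10], with $f$ linear and $g$ at most quadratic. Throughout, the rows are taken in the given order, as in [10], and vertices are written exactly as fractions. We claim nothing about variants that reorder the rows, round the vertices or store them implicitly.

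Section 1 analyses the effect of a single row. Section 2 constructs the polytopes, and Section 3 counts their simplices. In Section 4 one vertex of the initial simplex is made to depend on a parameter, and later vertices are shown to have exponential degree in it. Section 5 converts degrees into lengths. Section 6 treats the branch-and-bound algorithm, and Section 7 gives the two-dimensional example.

## 1. BASIC PROPERTIES

Let $S_0\subset R^n_+$ be an $n$-simplex, let $h_1,\dots,h_m$ be affine functions, and put

$$D_t=\{x\in S_0: h_1(x)\ge0,\dots,h_t(x)\ge0\},\qquad D=D_m .$$

The inequalities defining $S_0$ are never violated and are not counted among the rows. We identify a row with its linear form in the homogeneous coordinates $(x,1)$.

The procedure of [10] (Section 2 and Step 3 of the Algorithm) can be arranged in *rounds* $t=1,\dots,m$. In round $t$ a vertex is *positive* or *negative* according to the sign of $h_t$. As long as a simplex has a negative vertex, one of three operations is applied to it.

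I. If it has no positive vertex, its negative vertices are dropped.

II. If it has exactly one positive vertex $w$, each negative vertex $u$ is replaced by the zero of $h_t$ on $[w,u]$.

III. Otherwise a positive $w$ and a negative $u$ are chosen. The simplex is split in two, the zero of $h_t$ on $[w,u]$ replacing $w$ in one part and $u$ in the other.

The simplices present after round $t$ are said to be of *stage* $t$. They partition $D_t$ [10, Propositions 3 and 4].

Each substitution in II or III is a *replacement*. The new vertex is an *offspring* of its *parents* $w$ and $u$, of which one is replaced and the other *retained*. A positive vertex still present at the end of the round is a *survivor*. An offspring cannot be a parent in the round that creates it.

**PROPOSITION 1.** *A run has at most $\binom{n}{\lfloor n/2\rfloor}^m\le(2^n/\sqrt n)^m$ simplices of stage $m$. If the rows and the homogeneous vertices of $S_0$ are integer vectors of $\ell_1$-norm at most $A$, then every vertex has integer homogeneous coordinates of absolute value at most $(2A^2)^{2^m}$.*

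*Proof.* Suppose a simplex with $p\ge1$ positive and $q$ negative vertices yields $N(p,q)$ simplices in one round. Then $N(1,q)=N(p,0)=1$, and otherwise $N(p,q)=N(p-1,q)+N(p,q-1)$. Hence $N(p,q)=\binom{p+q-1}{q}$ (cf. [8]), where $p+q\le n+1$.

The vector $v$ given by (1) satisfies $2A\|v\|_1\le(2A\|u\|_1)(2A\|w\|_1)$. The second assertion follows by induction on the stage. //

Let $\Phi$ be a face with positive vertices $w_1,\dots,w_p$, with $q$ negative vertices, and with no others, where $p,q\ge1$. A *principal successor* of $\Phi$ is a simplex obtained from it by $p+q-1$ replacements, with both parents in $\Phi$, which leave one positive vertex. Its *type* is $(d_1,\dots,d_p)$, where $d_i$ is the number of offspring of $w_i$.

The next proposition makes our arguments independent of the choice of edges. For $\Phi=S$ it is analogous to Postnikov's description of degree vectors in triangulations of a product of two simplices [9, Section 12].

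**PROPOSITION 2.** *Let $\Phi$ be such a face of a simplex $S$ at the start of a round, and let $d_1,\dots,d_p$ be positive integers with sum $p+q-1$. However the edges are chosen, some simplex obtained from $S$ in this round has as a face a principal successor of $\Phi$ of type $(d_1,\dots,d_p)$.*

*Proof.* We follow one branch. Let $p',q'$ count the positive and negative vertices of $\Phi$ still present. While $q'\ge1$, we keep positive quotas $d_i$ on these positive vertices, with sum $p'+q'-1$.

If an edge not in $\Phi$ is split, take a part in which an endpoint outside $\Phi$ is replaced. If an edge $[w_i,u]$ of $\Phi$ is split, replace $w_i$ when $d_i=1$ and $p'\ge2$. In the other cases replace $u$ and decrease $d_i$ by one.

Since $d_i\ge2$ implies $q'\ge2$, the last negative vertex of $\Phi$ disappears only when $p'=1$ and the last quota is used up. The last positive vertex of $\Phi$ is never replaced, so operation I does not occur. Operation II can occur only when $p'=1$, and it then uses exactly the remaining quota $q'$. //

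## 2. A FAMILY OF TRUNCATED SIMPLICES

Fix an integer $k$ with $2\le k<n$. For $0<\tau<1$ let

$$S_0=\mathrm{co}\{0,e^1,\dots,e^{n-1},\tau e^n\}.$$

Let $\sigma_1,\dots,\sigma_m$ be any affine functions whose values at $0,e^1,\dots,e^n$ lie in $[1,2]$, and let $\varepsilon_t=12^{-t}$. Starting from $h_{-a}(x)=x_{a+1}$ for $0\le a<k$, define

$$\ell_t=h_t+h_{t-1}+\dots+h_{t-k+1},\qquad h_{t+1}=\ell_t-\varepsilon_{t+1}\sigma_{t+1}. \tag{2}$$

The rows do not depend on $\tau$.

All terms of $\ell_t$ are nonnegative at a vertex $v$ of stage $t$. The *age* of $v$ is the least $a<k$ with $h_{t-a}(v)>0$, or $k$ if there is none. Thus $S_0$ has one vertex of each age $0,\dots,k-1$, and its other vertices, including $\tau e^n$, have age $k$.

**PROPOSITION 3.** *In every round, the vertices of age $k$ are negative and all others are positive. At the next stage a survivor has age $0$, and an offspring whose positive parent had age $a$ has age $a+1$.*

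*Proof.* Write $\varepsilon=\varepsilon_{t+1}$. At a vertex of stage $t$ and age $k$ we have $h_{t+1}\le-\varepsilon$. We prove by induction that a vertex $w$ of stage $t$ and age $a<k$ satisfies

$$4\varepsilon_{t+1}\le\ell_t(w)\le3h_{t-a}(w). \tag{3}$$

This holds for $t=0$, and it implies $h_{t+1}(w)\ge\ell_t(w)/2\ge2\varepsilon$. So $w$ is positive.

If $w$ survives, it gets age $0$, and
$$2\varepsilon\le\ell_{t+1}(w)\le h_{t+1}(w)+\ell_t(w)\le3h_{t+1}(w).$$

Now let $v=\theta w+(1-\theta)u$ be an offspring, where $0<\theta<1$. Then $h_{t+1}(v)=0$ and $h_{t-b}(v)=\theta h_{t-b}(w)$ for $0\le b<k$. Hence $v$ has age $a+1$, and $\varepsilon\le\ell_t(v)\le3h_{t-a}(v)$. If $a+1<k$, it follows that
$$4\varepsilon_{t+2}=\varepsilon/3\le h_{t-a}(v)\le\ell_{t+1}(v)\le\ell_t(v)\le3h_{t-a}(v).$$
This proves (3) at stage $t+1$. //

In particular, every simplex has a vertex of age $0$ at each stage. Operation I therefore never occurs, and all simplices have dimension $n$.

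**COROLLARY 1.** *The polytope $D$ is simple, every row defines a facet, and $D$ has $n+1+m(k-1)(n-k+1)$ vertices.*

*Proof.* Each vertex of $D_t$ is a vertex of a simplex of stage $t$. So $h_{t+1}$ is negative at the vertices of the face $E_t=\{x\in D_t:\ell_t(x)=0\}$ and positive at all other vertices of $D_t$. By induction, exactly $n$ inequalities are active at each vertex.

A vertex of $E_t$ gives way to $k$ new vertices, one on each edge leaving $E_t$. Exactly one of these lies in $E_{t+1}$. Hence every $E_t$ has $n-k+1$ vertices, which gives the count. Since $k\ge2$, an inequality active at a removed vertex is active at one of the new ones, so no facet is lost. //

## 3. THE NUMBER OF SIMPLICES

Define the $k$-step Fibonacci numbers by $F_t=0$ for $t<0$, $F_0=1$, and $F_t=F_{t-1}+\dots+F_{t-k}$ for $t\ge1$. Let $\lambda\in(1,2)$ satisfy $\lambda^{-1}+\dots+\lambda^{-k}=1$. Then

$$F_t\ge\lambda^{t-1}\quad(t\ge1),\qquad \lambda\ge2(1-2^{-k}). \tag{4}$$

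The first inequality follows by induction from $F_t=2^{t-1}$ for $1\le t\le k$. For the second, note that $x=2(1-2^{-k})$ satisfies $\sum_{a=1}^kx^{-a}\ge\sum_{a=1}^k2^{-a}/(1-2^{-k})=1$.

**PROPOSITION 4.** *Every run on the rows (2) has at least $F_m^{\,n-k}$ simplices of stage $m$ with a vertex of age $k$.*

*Proof.* Let $\alpha=(\alpha_1,\dots,\alpha_k)$ range over the nonnegative integer vectors with sum $n-k$. Let $N_t(\alpha)$ count the simplices of stage $t$ with one vertex of age $0$ and $\alpha_a+1$ vertices of age $a$, for $1\le a\le k$.

Apply Proposition 2 to a whole simplex of this kind. Different types give different simplices. There are $\binom{\alpha'_a}{\alpha_{a-1}}$ ways to distribute $\alpha'_a+1$ offspring among $\alpha_{a-1}+1$ parents so that each has at least one. By Proposition 3,

$$N_{t+1}(\alpha')\ge\sum_\alpha N_t(\alpha)\prod_{a=2}^k\binom{\alpha'_a}{\alpha_{a-1}}. \tag{5}$$

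Put $W_0=(0,\dots,0,1)\in R^k$ and
$$W_{t+1}=(W_{t,k},\;W_{t,k}+W_{t,1},\;\dots,\;W_{t,k}+W_{t,k-1}).$$
We claim that $N_t(\alpha)\ge\prod_aW_{t,a}^{\alpha_a}$, with $0^0=1$. This holds for $t=0$. In (5) we have $\alpha_k=\alpha'_1+\sum_{a\ge2}(\alpha'_a-\alpha_{a-1})$, so the induction step is the binomial theorem applied to each of $\alpha_1,\dots,\alpha_{k-1}$.

Finally, $W_{t,a}=F_{t-1}+\dots+F_{t-a}$ for $t\ge1$, so $W_{m,k}=F_m$. Take $\alpha=(0,\dots,0,n-k)$. //

## 4. THE DEGREES OF THE VERTICES

We now regard $\tau$ as a variable. By Proposition 3 the signs do not depend on $\tau$. The same choices of edges are therefore admissible for all $\tau\in(0,1)$, and each vertex is a rational function of $\tau$. Call a simplex *possible* if it occurs in some run. A branch makes at most $n$ replacements per round, so there are at most $(n+1)^{2nt}$ possible simplices of stage $t$.

Assume the rows are rational. For a vertex $v$, let $\hat v\in\mathbb Q[\tau]^{n+1}$ be proportional to $(v,1)$ and have coprime entries. Let $\deg v$ be the largest degree of an entry. Then $\hat v(z)\ne0$ for every $z\in\mathbb C$. If the row $h$ creates $v$ from $w$ and $u$, then

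$$h(\hat w)\,\hat u-h(\hat u)\,\hat w=c\,\hat v \tag{6}$$

for some polynomial $c$. So degrees at stage $t$ are at most $2^t$, and our task is to limit the common factor $c$.

A face is *regular at* $z\in\mathbb C$ if the vectors $\hat x(z)$ of its vertices are linearly independent. For a vertex $w$ of stage $t$ and age $a<k$, write $H_w=h_{t-a}$. The polynomial $H_w(\hat w)$ is nonzero, whereas $H_w(\hat u)=0$ for every vertex $u$ of stage $t$ and age $k$.

Let $Z_t\subset\mathbb C$ be the finite set consisting of the roots of the determinants of all possible simplices of stage $t$, together with the roots of $H_w(\hat w)$ for their vertices $w$ of age less than $k$.

**PROPOSITION 5.** *The $\sigma_t$ can be chosen so that the rows have rational coefficients of $O(mn\log n)$ bits and the following holds. For any two vertices $x\neq y$ of a possible simplex of stage $t<m$,*

$$h_{t+1}(\hat x)\ \text{ has degree }\deg x,\text{ no root in }Z_t,\text{ and no root in common with }h_{t+1}(\hat y). \tag{7}$$

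*Proof.* Choose the rows in order. Condition (7) holds if the following polynomials in the coefficients of $h=h_{t+1}$ do not vanish:

- the value of $h$ on the leading coefficient vector of $\hat x$;
- the values $h(\hat x(z))$ for $z\in Z_t$;
- the resultant of $h(\hat x)$ and $h(\hat y)$, when both degrees are positive.

Those of the first two kinds are nonzero linear forms. For the third, consider the pairs $(z,h)\in\mathbb C\times\mathbb C^{n+1}$ with $h(\hat x(z))=h(\hat y(z))=0$. The fibre over $z$ has dimension $n-1$, except for finitely many $z$ where it has dimension $n$. The pairs thus form a set of dimension at most $n$, and the resultant is not identically zero.

The product of all these polynomials has degree less than an integer $M=(n+1)^{O(mn)}$ independent of $t$. By (2), $h$ is an invertible affine function of the values of $\sigma_{t+1}$ at $0,e^1,\dots,e^n$. Hence the product is nonzero for some choice of these values in $\{1+j/M:0\le j<M\}$. The resulting coefficients have common denominator $12^mM$ and absolute value $2^{O(m)}$. //

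Fix such rows. If $w$ is a vertex of age less than $k$ in a face $\Phi$, its *weight in* $\Phi$ is the number of roots of $H_w(\hat w)$, counted with multiplicity, at which $\Phi$ is regular. Passing to a subface containing $w$ does not decrease the weight.

**PROPOSITION 6.** *Let $\Phi$ be a face of a simplex $S$ of stage $t$. Let $v$ be an offspring in round $t+1$ of $w,u\in\Phi$, where the positive parent $w$ has weight $e$ in $\Phi$. Then*

(a) *$\deg v\ge e+\deg u$.*

*If $v$ has age less than $k$, then also:*

(b) *if $v$ is the only offspring of $u$ in a principal successor $\Phi'$ of $\Phi$, then $v$ has weight at least $e+\deg u$ in $\Phi'$;*

(c) *if $u'$ is a new vertex of the same simplex of stage $t+1$ and $u$ is not one of its parents, then $v$ has weight at least $\deg u$ in the edge $[v,u']$.*

*Proof.* Put $h=h_{t+1}$. Applying $H_w$ to (6) gives

$$c\,H_w(\hat v)=-h(\hat u)\,H_w(\hat w). \tag{8}$$

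We consider two kinds of roots $z$ of the right-hand side.

If $z$ is counted in the weight of $w$, then $\Phi$ is regular at $z$ and $z\in Z_t$. By (7), $h(\hat x)(z)\ne0$ for every vertex $x$ of $S$.

If $z$ is a root of $h(\hat u)$, then $z\notin Z_t$, so the whole of $S$ is regular at $z$. By (7), $h(\hat x)(z)\ne0$ for every vertex $x\ne u$ of $S$.

In both cases the left-hand side of (6) is nonzero at $z$, so $c(z)\ne0$. By (8), the nonzero polynomial $H_w(\hat v)$ has at least $e+\deg u$ roots of these two kinds, counted with multiplicity. This proves (a).

For (b) and (c), note that $H_v=H_w$, so only regularity has to be checked. By (6), a replacement preserves regularity at $z$ whenever the retained parent $x$ has $h(\hat x)(z)\ne0$. In (b) the vertex $u$ is never retained, because its only offspring is the one that replaces it. So $\Phi'$ is regular at the roots of both kinds.

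In (c), let $z$ be a root of the second kind. By (6), $\hat v(z)$ is proportional to $\hat u(z)$, while $\hat u'(z)$ is a nonzero combination of the vectors of two vertices of $S$ other than $u$. Since $S$ is regular at $z$, so is $[v,u']$. //

An *$(s,X)$-frame* is a face consisting of one vertex of each age $0,\dots,k-1$ and $s$ vertices of age $k$, the latter all of degree at least $X$. We shall spend vertices of a frame to prevent cancellation, and then refill the frame from the rest of the simplex.

**PROPOSITION 7.** *Let $J\ge0$ be an integer with $J(k+1)(k-1)^2\le n$. Every run has a vertex of stage $m$ and age $k$ whose degree is at least*
$$F_{J+1}^{\,\lfloor m/(J+k+2)\rfloor}.$$

*Proof.* Put $s=J(k-1)^2+1$. We describe three moves. All the principal successors used in them exist in the given run, by Proposition 2.

*Waiting.* A principal successor of a $(1,X)$-frame is again a $(1,X)$-frame, by Propositions 3 and 6(a).

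*Refilling: a $(1,X)$-frame leads to an $(s,X)$-frame in at most $k+1$ rounds.* First wait one round. The frame's vertex $w$ of age $k-1$ now has a negative parent $u_0$ of degree at least $X$. The surrounding simplex has $n+1$ vertices, so at least $s$ of them have the same age $a$. Substitute $s$ such vertices for the frame's vertex of age $a$.

If $a<k$, take principal successors for $k-a$ rounds. In each of these rounds the face has a single negative vertex, of degree at least $X$. Every positive vertex has exactly one offspring, whose degree is at least $X$. At the end we have an $(s,X)$-frame.

If $a=k$, take a principal successor in which $w$ has $s$ offspring and each other positive vertex has one. Consider the offspring of $w$ and a negative vertex $u'$. The vertex $u'$ was created in the preceding round. If $u_0$ is a parent of $u'$, then $\deg u'\ge X$. If not, $w$ has weight at least $X$ in $[w,u']$, by Proposition 6(c). In either case Proposition 6(a), applied to this edge, shows that the offspring has degree at least $X$. Again we have an $(s,X)$-frame.

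*Growing: an $(s,X)$-frame leads to a $(1,F_{J+1}X)$-frame in $J+1$ rounds.* Put $s_i=s-i(k-1)^2$. We show that after $i\le J$ rounds there is an $(s_i,F_iX)$-frame in which the vertex of age $a<k$ has weight at least

$$(F_{i-1}+\dots+F_{i-a})X. \tag{9}$$

For $i=0$ the bound (9) is zero. Given the frame for some $i<J$, take a principal successor in which each vertex of age at most $k-2$ has $k$ offspring and the vertex of age $k-1$ has $s_{i+1}$. These numbers add up to $k+s_i-1$, as required.

Each of the $s_i$ negative vertices has an offspring, so at most $k-1$ of them have more than one. The $k$ offspring of a vertex of age at most $k-2$ have distinct negative parents. One of them is therefore the only offspring of its negative parent.

Keep one such offspring for each of these vertices, together with the survivor and all offspring of the vertex of age $k-1$. Proposition 6(b) gives (9) for $i+1$. By Proposition 6(a), the new vertices of age $k$ have degree at least
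$$(F_i+F_{i-1}+\dots+F_{i-k+1})X=F_{i+1}X.$$
This completes the induction. After $J$ rounds, take one more principal successor. The last estimate, with $i=J$, shows that it is a $(1,F_{J+1}X)$-frame.

The vertices $e^1,\dots,e^k,\tau e^n$ of $S_0$ form a $(1,1)$-frame. Refilling and then growing multiplies $X$ by $F_{J+1}$ in at most $J+k+2$ rounds. Do this $\lfloor m/(J+k+2)\rfloor$ times, and then wait until stage $m$. //

## 5. FROM DEGREES TO LENGTHS

It remains to give $\tau$ one short rational value at which all vertices of high degree are long. Comparing the growth of degrees with that of heights is a familiar idea for discrete dynamical systems [6]. Here we need a bound on $\tau$ that does not depend on the coefficients of the functions involved. We obtain it by a determinant argument in the spirit of Bombieri and Pila [2].

The *degree* of a rational function in lowest terms is the larger of the degrees of its numerator and denominator. The *height* of a fraction in lowest terms is the larger of their absolute values.

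**PROPOSITION 8.** *Let $\varphi_1,\varphi_2,\dots\in\mathbb Q(\tau)$ be finitely many functions of degrees $d_i\ge1$, and let $N=\sum d_i$. There is a rational $\tau_0\in(0,1)$, with denominator at most $1024N^3$, such that each $\varphi_i(\tau_0)$ is defined and has height at least $2^{d_i}$.*

*Proof.* Put $R=8N$. The functions have at most $2N$ complex zeros and poles in all. The open discs of radius $1/R$ about the points $j/(4N)$, $1\le j\le2N+1$, are disjoint. So one of them, with centre $\rho\le3/4$, contains no zero or pole.

Substitute $\tau=\rho+1/y$. A function $\varphi_i$ of degree $d$ becomes $P(y)/Q(y)$, where $P,Q\in\mathbb Z[y]$ have no common root, both have degree exactly $d$, and all their roots have modulus at most $R$. If $a,b$ are their leading coefficients, then
$$0<|\mathrm{Res}(P,Q)|\le|ab|^d(2R)^{d^2}\le|ab|^dR^{2d^2}.$$

For an integer $y$ let $\gamma(y)=\gcd(P(y),Q(y))$. Take distinct integers $y_1,\dots,y_{2d}$ in $I=[3R^2,3R^2+R]$, and form the matrix with rows
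$$\big(P(y_j),\,y_jP(y_j),\dots,y_j^{d-1}P(y_j),\;Q(y_j),\dots,y_j^{d-1}Q(y_j)\big).$$
It is the product of a Vandermonde matrix and a Sylvester matrix of $P,Q$. Its determinant is thus a nonzero integer of absolute value at most $|ab|^dR^{4d^2}$. It is also divisible by $\prod_j\gamma(y_j)$. Consequently, fewer than $2d$ integers of $I$ violate

$$\gamma(y)\le|ab|^{1/2}R^{2d}. \tag{10}$$

Since $I$ contains more than $2N$ integers, one of them satisfies (10) for all the functions at once. For this $y$,
$$\max(|P(y)|,|Q(y)|)\ge|ab|^{1/2}(y-R)^d\ge|ab|^{1/2}(2R^2)^d .$$
Dividing by $\gamma(y)$ gives height at least $2^d$. The denominator of $\tau_0=\rho+1/y$ is at most $4N\cdot4R^2=1024N^3$. //

We can now state the main result.

**PROPOSITION 9.** *Let $m\ge1$, $2\le k<n$ and $J\ge0$ be integers with $J(k+1)(k-1)^2\le n$. There is an instance of the form described in Section 2, with rational data of $O(mn\log n)$ bits each, on which every run has at stage $m$:*

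(a) *a vertex of age $k$ with a coordinate whose denominator, in lowest terms, has at least $n^{-1}F_{J+1}^{\,\lfloor m/(J+k+2)\rfloor}$ bits;*

(b) *at least $F_m^{\,n-k}$ simplices with a vertex of age $k$.*

*Proof.* Take the rows from Proposition 5. Apply Proposition 8 to all nonconstant coordinates of the vertices of all possible simplices of stage $m$, and set $\tau=\tau_0$. Here $N=(n+1)^{O(mn)}$, so $\tau_0$ has $O(mn\log n)$ bits. It does not depend on the run.

The degree of a vertex is at most the sum of the degrees of its $n$ coordinates. These coordinates take values in $[0,1]$, so their heights are their denominators. Hence (a) follows from Proposition 7. Part (b) is Proposition 4. //

**COROLLARY 2.** *Let $n\ge3$. For $k=2$, $J=1$, the length in (a) is at least $2^{\lfloor m/5\rfloor}/n$. For $k=\lceil\log_2n\rceil$ and the largest admissible $J$, it is at least $c_n\beta_n^{\,m}$, with $c_n>0$ and $\beta_n=2-O((\log n)^4/n)$, and the number in (b) is at least $(2^n/4n)^{m-1}$.*

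*Proof.* The first assertion follows from $F_2=2$.

For the second choice of $k$, (4) allows us to take $c_n=2^{-J}/n$ and $\beta_n=\lambda^{J/(J+k+2)}$. We have $\lambda\ge2-2/n$ and $(k+2)/(J+k+2)=O(k^4/n)$, which gives the estimate of $\beta_n$.

Finally, put $x=2^{-k}\in(1/2n,1/n]$. By (4), $\lambda^{n-k}\ge2^nx(1-x)^{n-1}$. The function $x(1-x)^{n-1}$ increases on $[0,1/n]$, and at $x=1/2n$ it is at least $1/4n$. //

**Remark 1.** Comparison with Proposition 1 shows that the factor $2$ per row in the length is asymptotically exact as $n\to\infty$. For the number of simplices, the two bounds differ by a factor of order $\sqrt n$ per row. We have not closed this gap.

## 6. THE BRANCH-AND-BOUND ALGORITHM

The algorithm in Section 4 of [10] treats $g$ as a last row and tries to avoid building the whole partition. It deletes a simplex $S$ when the bound $\mu(S)=\min_Sf$ is not less than the value of the best known feasible point, and it stops when nothing is left to process. On our instances this does not help.

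**PROPOSITION 10.** *For an instance of Section 2, let*
$$f=\ell_m,\qquad g=h_m^2+h_{m-1}^2+\dots+h_{m-k+1}^2-\varepsilon_m^2 .$$
*Then (P) is solvable, and no proper ancestor of a simplex of stage $m$ with a vertex of age $k$ is ever deleted. This holds for every order of processing and every feasible incumbent, even if $\mu(S)$ is raised to*
$$\max\Big\{\min_{S\cap D}f,\ \min_{S\setminus G}f\Big\}.$$

*Proof.* A survivor of round $m$ lies in $D$ and has $h_m\ge2\varepsilon_m$, so it is feasible. The terms of $\ell_m$ are nonnegative on $D$. Hence $f\ge\varepsilon_m$ on the nonempty compact set $D\setminus G$.

Let $T$ be a simplex of stage $m$ with a vertex $v$ of age $k$. Then $v\in D$ and $f(v)=0$. Since $v$ was created in round $m$, the immediate predecessor of $T$ has a vertex $u$ that is negative in that round. It satisfies $f(u)=h_m(u)\le-\varepsilon_m$, so $u\notin G$.

Every proper ancestor of $T$ contains both $u$ and $v$. Its bound is therefore at most $0$, which is less than the value of any feasible point. //

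Extend the choices made by the algorithm to a complete run in any way. By Proposition 10, the algorithm itself generates the long vertex and all the simplices that Proposition 9 provides for this run. Even a depth-first version therefore needs exponential space. By contrast, Corollary 1 shows that examining the edges of $D$, as permitted by Proposition 1 of [10], reduces these instances to $O(mkn^2)$ one-dimensional problems.

**Remark 2.** With the original bound $\mu$, the same conclusion holds for the linear program $\min\{f(x):x\in D\}$. Its optimal value is $0$, while $f(u)<0$.

## 7. A TWO-DIMENSIONAL EXAMPLE

The construction of Section 2 needs $n\ge3$. In the plane we cut alternately from the right and from the left. Let $S_0$ have vertices $(0,0)$, $(0,\tau)$, $(1,0)$. With $\sigma_t$ as before, put

$$h_t=\xi_t-3^{\,t-m-2}\sigma_t,\qquad \xi_t=\begin{cases}1-x_1,&t\text{ odd},\\ x_1,&t\text{ even}.\end{cases} \tag{11}$$

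In this section $F_t$ denotes the numbers of Section 3 for $k=2$.

**PROPOSITION 11.** *For suitable rational $\sigma_t$ and $\tau$ of $O(m)$ bits, every run on the rows (11) has $F_{m+1}$ triangles of stage $m$ and generates a vertex with a coordinate whose denominator, in lowest terms, has at least $F_{\lfloor m/3\rfloor}/2$ bits.*

*Proof.* A zero of $h_t$ in $S_0$ has $\xi_t\le2\cdot3^{t-m-2}\le2/9$. It follows by induction that every triangle has two vertices (its *base*) on one side of the line $x_1=1/2$ and one vertex (its *apex*) on the other. Moreover, each row is negative at the vertices on its own side and positive at the rest. Call the two edges at the apex the *legs*.

A cut on the side of the base gives one triangle. A cut on the side of the apex gives two: one keeps the base, and the other has its apex on the opposite side. The numbers of triangles are therefore $1,2,3,5,\dots$, as asserted.

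Choose the $\sigma_t$ as in Proposition 5, with $Z_t$ now consisting only of the roots of the determinants. The *degree* of a leg $[x,y]$ is that of the polynomial vector $\Lambda$, with coprime entries, proportional to $\hat x\times\hat y$. Let the next row $h$ cross this leg at $v$, and let $b$ be the third vertex. We claim that

$$\deg v=\deg[x,y],\qquad \deg[v,b]=\deg v+\deg b. \tag{12}$$

If $\Lambda(z)\times h=0$, then $h(\hat x)$ and $h(\hat y)$ both vanish at $z$. If $\hat v(z)\times\hat b(z)=0$, then $h(\hat b)$ vanishes at $z$ and $\Lambda(z)$ annihilates all three vertices, so that $z\in Z_t$. Both cases contradict (7). The degree condition in (7) excludes the same coincidences for the leading coefficient vectors. This proves (12).

Call a triangle *ready with* $(A,B)$ if the next row cuts off its apex, its legs have degrees $A\le B$, and each base vertex has the degree of its leg. The triangle $S_0$ is ready with $(0,1)$.

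By (12), cutting a ready triangle gives triangles with legs of degrees $(A,A+B)$ and $(B,A+B)$. Follow the second. If it has kept the base, the next round makes it ready.

Otherwise its base vertices have degree $B$ on the leg of degree $B$, and degree $A$ on the leg of degree $A+B$. The next round cuts off its apex, and the part keeping the base has legs of degrees $(B,A+B)$ or $(A+B,A+2B)$. A third round makes this part ready.

Thus at most three rounds lead from $(A,B)$ to a pair that is at least $(B,A+B)$ in both entries. Every run therefore generates a vertex of degree at least $F_{\lfloor m/3\rfloor}$. Applying Proposition 8 to the nonconstant coordinates of all possible vertices of stages at most $m$ completes the proof. //

Take $f=x_1$ and $g=x_1-1/2$. The optimal value of (P) is then $1/2$, while all the triangles above have $\mu\le2/9$. So the algorithm of [10] generates all of them.
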